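\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}

\begin{document}
\title{Sharp Thresholds for Ranks in the\\ Dynamic Bivariate Normal Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~A normal copula acquires tail dependence only when its correlation coefficient tends to one, and the efficiency theory of ranks does not cover this limit. We study $n$ independent pairs with unknown margins and correlation coefficients $1-\epsilon_nm(i/n)$, at every scale $\epsilon_n\le1/\log n$. If $m$ has H\"older smoothness $\beta$ and $\epsilon_n=n^{-a}$, the ranks and one scale statistic are asymptotically sufficient for the latent normal sample when $a<4\beta/(2\beta+1)$, and are not when $a>4\beta/(2\beta+1)$. If $m$ is a polynomial, the ranks are asymptotically equivalent to an explicit white noise model if and only if $n^2\epsilon_n\to\infty$. The minimax rate for $m$ is found at all scales, and consistent estimation is possible if and only if $n^4\epsilon_n\to\infty$. At the H\"usler--Reiss scale, we estimate the tail dependence function efficiently at rate $\sqrt n$.
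\end{quote}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with unknown continuous marginal distribution functions $F_1$ and $F_2$. Suppose that the $i$-th pair has a normal copula with correlation coefficient $\rho_i$. When $\rho_i$ is a constant below one, the two componentwise maxima are asymptotically independent (Sibuya (1960)). H\"usler and Reiss (1989) found that dependence survives if $1-\rho_i$ has order $1/\log n$. Liao, Peng, Peng and Zheng (2015) introduced the dynamic version
\begin{equation}\label{HR}
\rho_i=1-m(i/n)/\log n
\end{equation}
and obtained a limit with tail coefficient $2\int_0^1\Phi(\sqrt{m(s)})\,ds$, where $\Phi$ is the standard normal distribution function; see also Engelke, Kabluchko and Schlather (2015).

Liao et al.\ (2015) estimated $m$ from the ranks. Their rates are $\sqrt n/\log n$ for the individual parameters of a parametric $m$, and $(n/\log^2n)^{2/5}$ for a twice differentiable $m$. With known normal margins, maximum likelihood has rate $\sqrt n$ (Liao and Peng (2015)). One would like to know whether the logarithms are the price of unknown margins. Behind this lies a more basic question. At $\rho_i=1$ the two rankings coincide, so the ranks must fail somewhere on the way to perfect dependence. Where do they fail, and what do they contain until then?

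For identically distributed pairs with a fixed correlation, Klaassen and Wellner (1997) showed that the normal scores rank correlation is efficient and that normal margins of unknown variance are least favourable. Hoff, Niu and Wellner (2014) proved local asymptotic normality of the rank likelihood, and Segers, van den Akker and Werker (2014) constructed efficient estimators in structured models. These results concern a fixed nonsingular correlation matrix. Recently Zhao (2026) showed that the normal scores correlation is within $O_p(\log\log n/n)$ of the latent sample correlation, uniformly in $\rho$. This bound is below the statistical error $(1-\rho)/\sqrt n$ only when $1-\rho\gg\log\log n/\sqrt n$. In the other direction, Singh and P\'oczos (2017) noted that rank estimators of mutual information break down as $\rho\to1$ with $n$ fixed. We know of no earlier result that locates the breakdown, or that identifies the rank experiment when the correlation is an unknown function of $i/n$.

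In this paper we take $\rho_i=1-\epsilon_nm(i/n)$ with any $\epsilon_n\le1/\log n$. The deciding quantity is $\nu=n\sqrt{\epsilon_n}$, which, when large, is the typical difference between the two ranks of one observation. Apart from the overall scale of the latent sample, the ranks lose a fraction of about $1/\nu$ of the information. For $\epsilon_n=n^{-a}$ and $m$ of smoothness $\beta$, this produces three thresholds.
\begin{itemize}
\item[i)] At $a=4\beta/(2\beta+1)$ the ranks cease to be asymptotically sufficient up to scale.
\item[ii)] At $a=2$ the Klaassen--Wellner bound ceases to be attainable, and beyond it the minimax rate deteriorates.
\item[iii)] At $a=4$ consistent estimation becomes impossible.
\end{itemize}
Model (\ref{HR}) lies before all three. There the logarithms can be removed, and unknown margins cost exactly one scalar observation.

We compare likelihood ratios with rank statistics, following Bickel and Ritov (1997) and Hoff et al.\ (2014). The balance condition in Lemma \ref{key} below is a non-identically distributed form of a condition in the latter paper. The main new step is an error bound which stays nearly sharp as the correlation matrices become singular. Convexity of the set of samples with given ranks was used by Hoff and Basu (2026) to study information loss. We combine it with a self-concordance argument in the spirit of Bubeck and Eldan (2015), and with sample splitting as in Schick (1986).

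Section 2 states the results and Section 3 contains the proofs.

\section{Methodology}

Throughout, assume
\begin{equation}\label{model}
\rho_i=\rho(i/n),\qquad \rho(s)=1-\epsilon_nm(s),\qquad 0<\epsilon_n\le1/\log n,
\end{equation}
and put $\nu=n\sqrt{\epsilon_n}$ and $\nu_*=\max(\nu,2)$. Fix $L>1$. For $0<\beta<\infty$, let $\mathcal M_\beta$ consist of the functions on $[0,1]$ with $1/L\le m\le L$ whose derivative of order $k=\lceil\beta\rceil-1$ satisfies $|m^{(k)}(s)-m^{(k)}(t)|\le L|s-t|^{\beta-k}$. Let $\mathcal M_\infty$ consist of the polynomials of degree at most $d$ with $1/L\le m\le L$, where $d\ge0$ is fixed. For $\beta=\infty$, read $1/(2\beta+1)=0$ and $2\beta/(2\beta+1)=1$.

Write $Z_{i1}=\Phi^-(F_1(X_i))$ and $Z_{i2}=\Phi^-(F_2(Y_i))$, where $\Phi^-$ is the inverse of $\Phi$, and let $Z\in\mathbb R^{2n}$ be this latent normal sample. Let $R=(R_{i1},R_{i2})_{i\le n}$ be the ranks of the $X_i$ and of the $Y_i$. Total variation distance is denoted by $\|\cdot\|$. Positive constants $c,C$ depend only on $L,\beta,d$.

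\subsection{Sufficiency of the ranks}

The ranks cannot see the scale of $Z$, so we adjoin the single number $T=\sum_i(Z_{i1}+Z_{i2})^2$. Define
\[
\mathfrak d_n=\inf_\kappa\sup_{m\in\mathcal M_\beta}\E_m\big\|\P_m(Z\in\cdot\mid R,T)-\kappa(R,T;\cdot)\big\|,
\]
where $\kappa$ runs over Markov kernels. Thus $\mathfrak d_n\to0$ means that $(R,T)$ is asymptotically sufficient: without knowing $m$, one can complete it to a sample which has nearly the law of $Z$.

\begin{theorem}\label{th1}
Assume (\ref{model}), let $0<\beta\le\infty$, and put $K_n=n^{1/(2\beta+1)}$. For each $\eta>0$ and all large $n$,
\begin{equation}\label{main}
c\min\Big\{1,\frac{K_n}{\nu_*\sqrt{\log\nu_*}}\Big\}\le\mathfrak d_n^2\le C_\eta\frac{K_n}{\nu_*^{1-\eta}}.
\end{equation}
In particular,
\begin{itemize}
\item[i)] if $\beta=\infty$, then $\mathfrak d_n\to0$ if and only if $n^2\epsilon_n\to\infty$;
\item[ii)] if $\beta<\infty$ and $\epsilon_n=n^{-a}$, then $\mathfrak d_n\to0$ for $a<4\beta/(2\beta+1)$, and $\liminf\mathfrak d_n>0$ for $a>4\beta/(2\beta+1)$;
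\item[iii)] under (\ref{HR}), $\mathfrak d_n=n^{-\beta/(2\beta+1)+o(1)}$.
\end{itemize}
\end{theorem}

\subsection{White noise approximation}

Let $\mathcal R_n$ be the experiment of observing $R$ alone, with $m\in\mathcal M_\beta$. For independent Brownian motions $B_1,B_2$ on $[0,1]$, put
\begin{align*}
d\xi_1(s)&=\tfrac12\log\frac{1-\rho(s)}{1+\rho(s)}\,ds+n^{-1/2}dB_1(s),\\
d\xi_2(s)&=\tfrac12\log\big(1-\rho^2(s)\big)\,ds+n^{-1/2}dB_2(s).
\end{align*}
Let $\mathcal W_n$ be the experiment of observing $\xi_1$ and the bridge $\xi_2(s)-s\xi_2(1)$. Denote Le Cam's distance by $\Delta$. Recall that $\Delta\to0$ means that each experiment can be simulated from the other with total variation error tending to zero, uniformly in $m$.

\begin{theorem}\label{th2}
Assume (\ref{model}).
\begin{itemize}
\item[i)] If $1/2<\beta\le\infty$ and $K_n/\nu_*^{1-\eta}\to0$ for some $\eta>0$, then $\Delta(\mathcal R_n,\mathcal W_n)\to0$. This applies in particular under (\ref{HR}).
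\item[ii)] If $n^2\epsilon_n$ is bounded, then $\liminf\Delta(\mathcal R_n,\mathcal W_n)>0$ for every $\beta$.
\end{itemize}
Hence, for polynomial $m$, we have $\Delta(\mathcal R_n,\mathcal W_n)\to0$ if and only if $n^2\epsilon_n\to\infty$.
\end{theorem}

\begin{remark}
For constant $m$ the bridge is ancillary, and $\mathcal W_n$ is one normal observation of Fisher's $z$-transform of $\rho$ with variance $1/n$. This is the Klaassen--Wellner bound, and Theorem \ref{th2} gives the exact range in which the ranks attain it. When $m$ varies, the bridge is informative. It asymptotically doubles the information on contrasts of $\log m$, and adds none on its level.
\end{remark}

\begin{remark}
For $\beta<\infty$ two questions remain open. The bounds (\ref{main}) do not decide the case $a=4\beta/(2\beta+1)$. Also, equivalence is weaker than sufficiency, and we do not determine $\Delta(\mathcal R_n,\mathcal W_n)$ for $4\beta/(2\beta+1)\le a<2$.
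\end{remark}

\subsection{Rates of estimation}

Define the effective sample size
\[
n_*=\max\big\{1,\min(n,n^2\sqrt{\epsilon_n})\big\}.
\]

\begin{theorem}\label{th3}
Assume (\ref{model}) and let $0<\beta\le\infty$. For all large $n$,
\[
c\,n_*^{-2\beta/(2\beta+1)}\le\inf_{\hat m}\sup_{m\in\mathcal M_\beta}\sup_{F_1,F_2}\E\int_0^1(\hat m(s)-m(s))^2\,ds\le C\,n_*^{-2\beta/(2\beta+1)},
\]
where the infimum is over all estimators based on the observations. The upper bound is attained by a rank estimator. In particular, the minimax risk tends to zero if and only if $n^4\epsilon_n\to\infty$.
\end{theorem}

\begin{remark}
Under (\ref{HR}) we have $n_*=n$, so the optimal rates contain no logarithm. The estimator is of Kendall type. Independent copies of the observations are not needed, because two pairs $i\ne j$ are discordant with probability exactly $\pi^{-1}\arccos((\rho_i+\rho_j)/2)$.
\end{remark}

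\subsection{Tail dependence function and tail coefficient}

We use Winsorized normal scores, an idea found in Liu, Lafferty and Wasserman (2009). Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\nu\ge50$ put
\begin{equation}\label{score}
t=\Phi^-(1-1/\nu),\qquad\psi(x)=\int_0^x\chi(|y|-t)\,dy,\qquad J=\psi\circ\Phi^-,
\end{equation}
and write $\hat U_i=R_{i1}/(n+1)$ and $\hat V_i=R_{i2}/(n+1)$.

Under (\ref{HR}), each value of the tail dependence function of Liao et al.\ (2015) has the form $\Theta(m)=\int_0^1\Psi(m(s))\,ds$ with $\Psi\in C^2(0,\infty)$. The tail coefficient corresponds to $\Psi(x)=2\Phi(\sqrt x)$. Split $\{1,\dots,n\}$ into $q$ consecutive blocks whose sizes $n_k$ differ by at most one. Let $\tilde m_k$ be the average over block $k$ of
\[
M_i=\tfrac12\big(J(\hat U_i)-J(\hat V_i)\big)^2\log n,
\]
and put $\hat\Theta=\sum_k(n_k/n)\Psi(\tilde m_k)$, with $\Psi(0)$ defined arbitrarily. Set
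\[
g=m\Psi'(m),\qquad\bar g=\int_0^1g(s)\,ds,\qquad v=2\int_0^1g^2(s)\,ds+2\bar g^2,
\]
and $m_u=m\{1+2u(g+\bar g)/\sqrt n\}$ for real $u$.

\begin{theorem}\label{th4}
Assume (\ref{HR}) with $m\in\mathcal M_\beta$, $1/2<\beta\le1$ and $v>0$. Let $n^{1/(4\beta)}\ll q\ll\sqrt n$. Then under $m_u$, uniformly for bounded $u$,
\[
\sqrt n\big(\hat\Theta-\Theta(m_u)\big)\overset d\to N(0,v).
\]
The estimator is efficient. Namely, for any estimators $\tilde\Theta$ and any bounded continuous loss $\ell(x)$ which is a nondecreasing function of $|x|$,
\[
\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|u|\le A}\sup_{F_1,F_2}\E_{m_u}\ell\big(\sqrt n(\tilde\Theta-\Theta(m_u))\big)\ge\E\,\ell(N(0,v)).
\]
\end{theorem}

\begin{remark}
The same block averages test the H\"usler--Reiss condition that $m$ is constant. Fix $q\ge2$ and let $\tilde m=q^{-1}\sum_k\tilde m_k$. Under this hypothesis, the expansion (\ref{lin}) below gives $\frac n{2q}\sum_k(\tilde m_k/\tilde m-1)^2\overset d\to\chi^2_{q-1}$.
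\end{remark}

\section{Proofs}

The law of the ranks does not depend on the margins. Unless stated otherwise we therefore take $(X_i,Y_i)=(Z_{i1},Z_{i2})$, and $n$ large. Put $\sigma=\sqrt{\epsilon_n}$, $m_i=m(i/n)$ and $\phi=\Phi'$. Write $|\cdot|$ for the Euclidean norm and $\E_i$ for expectation given the $i$-th pair. The variables
\[
P_i=(X_i+Y_i)/2,\qquad W_i=(X_i-Y_i)/2
\]
are independent normal with variances $(1+\rho_i)/2$ and $\sigma^2m_i/2$. Their standardized versions are denoted by $S_i$ and $D_i$. The density of $P_i$ is at most $C\phi$.

Let $I_{ij}$ be the indicator that pairs $i\neq j$ are discordant. This happens exactly when $|P_i-P_j|<|W_i-W_j|$. Integrating first over $P_j$ gives
\begin{equation}\label{disc}
\E_iI_{ij}\le C\sigma(1+|D_i|).
\end{equation}
We also use the elementary fact that, for probability measures $\mu,\mu'$ and a statistic $G$,
\begin{equation}\label{cond}
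\int\|\mu(\cdot\mid G)-\mu'(\cdot\mid G)\|\,d\mu\le2\|\mu-\mu'\|.
\end{equation}

\begin{lemma}\label{tilt}
Let $Q_0$ and $Q_0+Q$ be positive definite quadratic forms. Let $\mu_0$ and $\mu_1$ be the probability measures on an open convex set with densities proportional to $e^{-Q_0}$ and $e^{-Q_0-Q}$. Then $\|\mu_0-\mu_1\|\le C\inf_{b\in\mathbb R}\int|Q-b|\,d\mu_0$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
By Theorem 7 of Carbery and Wright (2001), polynomials of degree at most two satisfy $\|f\|_{L^3(\mu)}\le C\|f\|_{L^1(\mu)}$ for every log-concave probability measure $\mu$, in every dimension.

The measures $\mu_s\propto e^{-sQ}\mu_0$, $0\le s\le1$, are log-concave. Let $V(s)$ be the variance of $Q$ under $\mu_s$, which we may assume positive. Since $-V'(s)$ is the third central moment, $|V'|\le C_0V^{3/2}$. So $V^{-1/2}$ is $C_0/2$-Lipschitz.

If $V(0)^{1/2}\le1/C_0$, it follows that $V(s)\le4V(0)$ on $[0,1]$. For any event $A$ we have $|\frac d{ds}\mu_s(A)|=|\mathrm{Cov}_{\mu_s}(1_A,Q)|\le V(s)^{1/2}/2$, so $\|\mu_0-\mu_1\|\le V(0)^{1/2}$. In the opposite case $\|\mu_0-\mu_1\|\le1\le C_0V(0)^{1/2}$. Finally $V(0)^{1/2}\le\|Q-b\|_{L^3(\mu_0)}\le C\|Q-b\|_{L^1(\mu_0)}$.
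\end{proof}

Write $A\lesssim B$ if $A\le C_\eta\nu^\eta B$ for every $\eta>0$, uniformly in $n$, $\epsilon_n$, the indices and $(m_i)\in[1/L,L]^n$. Consider forms
\[
Q=\sum_iQ_i(X_i,Y_i)=\sum_i(a_iD_i^2+b_iS_i^2),\qquad Q_i(x,y)=\frac{a_i(x-y)^2}{2(1-\rho_i)}+\frac{b_i(x+y)^2}{2(1+\rho_i)}.
\]
Put $\tr Q=\sum_i(a_i+b_i)$, and call $Q$ \emph{balanced} if $\tr Q=0$.

\begin{lemma}\label{key}
Let $\nu\ge50$, let $Q$ be balanced with nonrandom coefficients, and put $\lambda_i=|a_i|+|b_i|$. The rank statistic $\hat Q=\sum_iQ_i(J(\hat U_i),J(\hat V_i))$ satisfies
\[
\Var(\hat Q-Q)\lesssim\nu^{-1}\sum_i\lambda_i^2,\qquad|\E(\hat Q-Q)|\lesssim\nu^{-1}\sum_i\lambda_i.
\]
\end{lemma}

\begin{proof}
Call a random variable \emph{tame} if each of its $L^p$ norms, $p<\infty$, is $\lesssim1$. Sums and products of finitely many tame variables are tame. The symbol $\Lambda_i$ stands for a tame variable, and $\Gamma_i$ for a variable of the form $Ct^Ce^{C(|X_i|+|D_i|)}$, which is tame. Both may change from line to line. By (\ref{model}) and (\ref{score}), $\sigma t\le\sqrt2$.

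Put $U_i=\Phi(X_i)$, $V_i=\Phi(Y_i)$ and
\[
\omega(u)=\max\{\min(u,1-u),1/\nu\},\qquad\omega_i=\omega(U_i),\qquad\zeta_i=\frac1{\nu\omega_i}\le1.
\]
By the usual bounds on Mills' ratio, $\log\omega(\Phi(x))$ is $(t+1)$-Lipschitz, $\phi(x)\le(t+1)\omega(\Phi(x))$, and
\begin{equation}\label{Jder}
|J^{(r)}(u)|\le C\omega(u)^{-r},\qquad r=1,2,3.
\end{equation}
Since $\E\zeta_i\le C\nu^{-1}\log\nu$, H\"older's inequality gives
\begin{equation}\label{hold}
\E(\Lambda_i\zeta_i)\lesssim\nu^{-1}.
\end{equation}

\emph{Step 1: fluctuations of the ranks.} Let $\mathbf u_i=(U_i,V_i)$ and $\delta_i=(\hat U_i,\hat V_i)-\mathbf u_i$. Then $\delta_i=\sum_j\delta_{ij}$, where $\delta_{ii}=(1-2U_i,1-2V_i)/(n+1)$ and
\[
\delta_{ij}=\frac1{n+1}\big(1(U_j\le U_i)-U_i,\ 1(V_j\le V_i)-V_i\big),\qquad j\ne i.
\]
Given pair $i$, the $\delta_{ij}$ with $j\ne i$ are independent and centered. We measure them in the norm
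\[
\|(A,B)\|_i=\big(|A|+|A-B|/\sigma\big)/\omega_i,
\]
and put $x_{ij}=\|\delta_{ij}\|_i$. Then $x_{ij}\le3\zeta_i$ for all $j$, and for $j\ne i$
\[
x_{ij}\le\frac{|1(U_j\le U_i)-U_i|}{n\omega_i}+\frac{I_{ij}+|U_i-V_i|}{\nu\omega_i}.
\]

The stated properties of $\omega$ give $\omega_i/\omega(V_i)\le\Gamma_i$ and $|U_i-V_i|\le\sigma\omega_i\Gamma_i$. If $I_{ij}=1$, then $|P_j-X_i|\le2|W_i|+|W_j|$. Integrating over $P_j$ and then $W_j$ gives $\E_iI_{ij}\le\sigma\omega_i\Gamma_i$. Similarly, using $1/\omega_i\le e^{(t+1)|W_i|}/\omega(\Phi(P_i))$ and integrating over $P_i$ and then $W_i$, we get $\E_j(I_{ij}/\omega_i)\le\sigma\Gamma_j$. Also $\int_0^1du/\omega(u)\le Ct^2$. Therefore
\begin{equation}\label{rowcol}
\E_ix_{ij}\le\Gamma_i/n,\qquad\E_jx_{ij}\le\Gamma_j/n,\qquad j\ne i.
\end{equation}

Apply Rosenthal's inequality given pair $i$, or given pair $j$. It shows that the three variables
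\[
\|\delta_i\|_i/\sqrt{\zeta_i},\qquad x_{i\cdot}=\sum_{j\ne i}x_{ij},\qquad x_{\cdot j}=\sum_{i\ne j}x_{ij}
\]
are tame. The variable $\Xi_i=\sum_{j\ne i}x_{ij}x_{\cdot j}$ is tame as well. Indeed, for $p\ge1$ the H\"older and Cauchy--Schwarz inequalities give
\[
(\E\,\Xi_i^p)^2\le\E x_{i\cdot}^{2p-1}\cdot\sum_{j\ne i}\E\big(x_{ij}x_{\cdot j}^{2p}\big).
\]
Given pair $j$, the variables $x_{ij}\le3$ and $x_{\cdot j}-x_{ij}$ are independent. So each term of the last sum is at most $C_p\E\Gamma_j^{2p+1}/n$ by (\ref{rowcol}).

\emph{Step 2: derivatives.} Let $g_i(u,v)=Q_i(J(u),J(v))$. Let $\mathcal C_i$ be the convex hull of $\mathbf u_i$, $\mathbf u_i+\delta_i$ and the points $\mathbf u_i+\delta_i-\delta_{ij}$, $j\ne i$. Let $\omega_*$ be the minimum of $\omega$ on the smallest interval containing both coordinates of all these points. The function $\omega$ is unimodal and $1$-Lipschitz, and the coordinates of $\delta_{ij}$ are at most $1/\nu$ in size. Hence
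\[
2\omega_*\ge\min\{\omega(U_i),\omega(V_i),\omega(\hat U_i),\omega(\hat V_i)\}.
\]
Given $U_i$, the variable $R_{i1}-1$ is binomial with parameters $n-1$ and $U_i$. So $U_i/\hat U_i$ and $(1-U_i)/(1-\hat U_i)$ have bounded moments of every order, and the same holds for $V_i$. It follows that $\omega_i/\omega_*$ is tame. On $\mathcal C_i$ we also have $|u-v|/(\sigma\omega_i)\le\Gamma_i+\|\delta_i\|_i+3$.

The first two derivatives of $J(u)-J(v)$, in directions $(A,B)$ and $(A',B')$, are
\begin{gather*}
\{J'(u)-J'(v)\}A+J'(v)(A-B),\\
\{J''(u)-J''(v)\}AA'+J''(v)\{A(A'-B')+(A-B)B'\}.
\end{gather*}
By (\ref{Jder}), $|J^{(r)}(u)-J^{(r)}(v)|\le C|u-v|\omega_*^{-r-1}$ for $r\le2$. Thus $\{J(u)-J(v)\}/\sigma$ and its first two derivatives, measured in $\|\cdot\|_i$, are bounded on $\mathcal C_i$ by a tame variable. The same is true of $J(u)+J(v)$. Consequently, in this norm,
\begin{equation}\label{der}
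\|\nabla g_i(\mathbf u_i)\|\le\lambda_i\Gamma_i,\qquad\sup_{\mathcal C_i}\|\nabla^2g_i\|\le\lambda_i\Lambda_i.
\end{equation}
For the first bound only the interval between $U_i$ and $V_i$ is involved.

We now treat the three terms of
\[
\hat Q-Q=\sum_ir_i+\sum_{i,j}G_{ij}+\sum_i\{g_i(\mathbf u_i)-Q_i(X_i,Y_i)\},
\]
where $G_{ij}=\nabla g_i(\mathbf u_i)\delta_{ij}$ and $r_i=g_i(\mathbf u_i+\delta_i)-g_i(\mathbf u_i)-\nabla g_i(\mathbf u_i)\delta_i$.

\emph{Step 3: the remainder.} For $j\ne i$, let $r_i^{(j)}$ be $r_i$ with $\delta_i$ replaced by $\delta_i-\delta_{ij}$. It does not depend on pair $j$. By (\ref{der}) and Step 1,
\[
|r_i|\le\lambda_i\Lambda_i\zeta_i,\qquad|r_i-r_i^{(j)}|\le\lambda_i\Lambda_i\sqrt{\zeta_i}\,x_{ij},
\]
with $\Lambda_i$ not depending on $j$. So $\E|r_i|\lesssim\lambda_i/\nu$. The Efron--Stein and Cauchy--Schwarz inequalities and (\ref{hold}) give
\begin{align*}
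\Var\sum_ir_i&\le2\sum_j\E r_j^2+2\sum_j\E\Big(\sum_{i\ne j}\lambda_i\Lambda_i\sqrt{\zeta_i}\,x_{ij}\Big)^2\\
&\le2\sum_j\E r_j^2+2\sum_i\lambda_i^2\E(\Lambda_i^2\Xi_i\zeta_i)\lesssim\nu^{-1}\sum_i\lambda_i^2.
\end{align*}

\emph{Step 4: the linear term.} The $G_{ii}$ are independent and $|G_{ii}|\le\lambda_i\Gamma_i\zeta_i$, so their sum obeys both bounds of the lemma. For $j\ne i$ we have $\E_iG_{ij}=0$, and $\E G_{ij}^2\lesssim\lambda_i^2/(n\nu)$ by (\ref{hold})--(\ref{der}). The variables $G_{ij}-\E_jG_{ij}$ are uncorrelated for different sets $\{i,j\}$. Their sum therefore has variance $\lesssim\nu^{-1}\sum_i\lambda_i^2$.

It remains to bound the projections. Up to an additive constant,
\[
\E_jG_{ij}=-\frac1{n+1}\Big(\int_0^{X_j}e_i(x)\,dx+\int_0^{Y_j}e_i(x)\,dx\Big),
\]
where, with $\E^x$ denoting expectation given $X_i=x$,
\[
e_i(x)=\psi'(x)\Big\{a_i\frac{\psi(x)-\E^x\psi(Y_i)}{1-\rho_i}+b_i\frac{\psi(x)+\E^x\psi(Y_i)}{1+\rho_i}\Big\}.
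\]
If $\psi$ were the identity, this would be $(a_i+b_i)x$. Put $\tilde e_i(x)=e_i(x)-(a_i+b_i)x$ and $\tilde\psi(x)=\psi(x)-x$. The first two derivatives of $\tilde\psi$ are bounded, so Taylor's formula gives $|\tilde\psi(x)-\E^x\tilde\psi(Y_i)|\le C\sigma^2(1+x^2)$. Hence $|\tilde e_i(x)|\le C\lambda_i(1+x^2)$ for all $x$.

Now let $|x|\le t-C_1$ with $C_1$ large. Then $\psi'(x)=1$, $\tilde\psi(x)=0$, and
\[
|\tilde\psi(Y_i)|\le C(Y_i-x)^2\,1(|Y_i|>t-1).
\]
Because $\sigma^{-2}\ge\log\nu$, the last event has conditional probability at most $C\nu^{-2}$. So $|\tilde e_i(x)|\le C\lambda_i(1+x^2)/\nu$ for these $x$. Since $\P(|X_j|>t-C_1)\lesssim1/\nu$, the $L^2$ norm of $\int_0^{X_j}\tilde e_i$ is $\lesssim\lambda_i\nu^{-1/2}$, and likewise for $Y_j$.

Balance gives $\sum_{i\ne j}(a_i+b_i)=-(a_j+b_j)$. Therefore $\sum_{i\ne j}\E_jG_{ij}$ has standard deviation $\lesssim n^{-1}(\lambda_j+\nu^{-1/2}\sum_i\lambda_i)$. These sums are independent over $j$, so their total variance is $\lesssim\nu^{-1}\sum_i\lambda_i^2$.

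\emph{Step 5: Winsorization.} The terms $g_i(\mathbf u_i)-Q_i(X_i,Y_i)$ are independent and bounded by $C\lambda_i(D_i^2+X_i^2+Y_i^2)$. They vanish unless $\max(|X_i|,|Y_i|)>t-1$, an event of probability $\lesssim1/\nu$. Their sum thus obeys both bounds too.
\end{proof}

\begin{lemma}\label{pilot}
Let $B$ be the set of even indices, or the set of odd indices. There is an estimator $\hat m\in\mathcal M_\beta$, depending only on the ranks within the subsample $B$, such that uniformly in $m\in\mathcal M_\beta$
\[
\E\int_0^1(\hat m-m)^2+\frac1n\sum_{i=1}^n\E(\hat m_i-m_i)^2\le Cn_*^{-2\beta/(2\beta+1)}.
\]
\end{lemma}

\begin{proof}
We may assume $n_*>1$. All vectors below are indexed by $B$. Let $N=(N_i)$ with $N_i=\sum_{j\in B\setminus\{i\}}I_{ij}$. The vector $(X_i-X_j,Y_i-Y_j)$ is normal with correlation $(\rho_i+\rho_j)/2$, so
\[
\tau_i(m):=\E N_i=\sum_{j\in B\setminus\{i\}}f(m_i+m_j),\qquad f(y)=\frac1\pi\arccos(1-\sigma^2y/2).
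\]
On $[2/L,2L]$ we have $c\sigma\le f'\le C\sigma$. With $h=m-m'$, symmetrization in $i$ and $j$ gives
\begin{equation}\label{mono}
\langle h,\tau(m)-\tau(m')\rangle\ge c\sigma\sum_{i\ne j}(h_i+h_j)^2\ge c\nu|h|^2.
\end{equation}
Also $|\tau(m)-\tau(m')|\le C\nu|h|$. By (\ref{disc}), $\E I_{ij}\le C\sigma$ and $\E I_{ij}I_{il}\le C\sigma^2$ for distinct $i,j,l$. Indicators with disjoint indices are independent. Hence $\Var\langle w,N\rangle\le C(\nu+\nu^2)|w|^2$ for every vector $w$.

Put $K=\lceil n_*^{1/(2\beta+1)}\rceil$. Let $\Pi$ be the orthogonal projection onto the piecewise polynomials on $K$ equal intervals, of degree at most $\lceil\beta\rceil-1$, or $d$ if $\beta=\infty$. Its rank is at most $CK$, and $|m-\Pi m|^2\le CnK/n_*$ on $\mathcal M_\beta$. Splitting $h=\Pi h+(h-\Pi h)$ in (\ref{mono}) gives
\[
|m-m'|\le C\nu^{-1}|\Pi(\tau(m)-\tau(m'))|+C\sqrt{nK/n_*}.
\]
Let $\hat m$ minimize $|\Pi(N-\tau(m'))|$ over the compact set $\mathcal M_\beta$. Then
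\[
\E|\hat m-m|^2\le C\nu^{-2}\E|\Pi(N-\tau(m))|^2+CnK/n_*\le CnK/n_*.
\]
Functions in $\mathcal M_\beta$ are uniformly H\"older with exponent $\min(\beta,1)$. Passing from $B$ to all indices, or to the integral, therefore adds only $Cn^{-2\min(\beta,1)}\le CK/n_*$ to the mean squared error.
\end{proof}

The lower bounds use observations which no other observation comes near. Put $\tilde W_j=\max(\sigma,|W_j|)$. Call $i$ \emph{isolated} if
\[
|W_i|\le\sigma\quad\text{and}\quad|P_i-P_j|>\sigma+\tilde W_j\ \text{ for all }j\ne i.
\]
The set $\mathcal I$ of isolated indices is almost surely determined by $(P_j,\tilde W_j)_{j\le n}$. Let $\mathcal G$ be generated by these variables and by the $W_j$ with $j\notin\mathcal I$. For isolated $i$, both $X_i-X_j$ and $Y_i-Y_j$ have the sign of $P_i-P_j$. So $R$ and $T=4\sum_jP_j^2$ are $\mathcal G$-measurable. Given $\mathcal G$, the $W_i$ with $i\in\mathcal I$ are independent, with the laws $N(0,\sigma^2m_i/2)$ truncated to $[-\sigma,\sigma]$.

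\begin{lemma}\label{iso}
Put $\pi_n=(\nu_*\sqrt{\log\nu_*})^{-1}$. There is an interval $H=[t_1,t_1+1]$ with $1\le t_1\le2/\sigma$ such that, for all $(m_i)\in[1/L,L]^n$, we have $c\pi_n\le\P(P_i\in H)\le C\pi_n$. Moreover, given pair $i$ with $P_i\in H$ and $|W_i|\le\sigma$, the index $i$ is isolated with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $1\le t_1\le2/\sigma$ and $P_i=x\in H$. Since $\phi(y)\le\phi(x)e^{x|y-x|}$ and $\sigma x\le3$,
\[
\sum_{j\ne i}\P\big(|P_j-x|\le2\sigma+|W_j|\big)\le C_2\nu\phi(t_1).
\]
Take the least $t_1\ge1$ with $C_2\nu\phi(t_1)\le1/2$. For large $n$ it is at most $2/\sigma$, and $\phi(t_1)/t_1$ has the order of $\pi_n$. The variance of $P_i$ is $1-O(\sigma^2)$, so its density is comparable to $\phi$ on $H$. This gives the bounds on $\P(P_i\in H)$.
\end{proof}

We shall use the family
\begin{equation}\label{cube}
m_\theta(s)=1+\gamma\sum_{k=1}^K\theta_k\varphi(Ks-k+1),\qquad\theta\in\{-1,1\}^K.
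\end{equation}
Here $\varphi$ is smooth, supported in $(0,1)$, takes values in $[0,1]$ and equals one on $[1/4,3/4]$. For $\beta=\infty$ take instead $K=1$ and $\varphi\equiv1$. The family lies in $\mathcal M_\beta$ when $\gamma\le cK^{-\beta}$.

\begin{proof}[Proof of Theorem \ref{th1}]
Statements i)--iii) follow from (\ref{main}).

\emph{Upper bound.} We may assume $\nu\ge150$. Let $A$ and $B$ be the odd and the even indices. For $i\in A$ take $\hat m_i$ from Lemma \ref{pilot} applied to $B$, and for $i\in B$ take it from the lemma applied to $A$. The resulting vector is a function of $R$, and $\E|\hat m-m|^2\le CK_n$. Let $\Omega$ and $\hat\Omega$ be the precision matrices of $Z$ under $m$ and $\hat m$. The form $Q'=Z^\top(\hat\Omega-\Omega)Z$ has coefficients
\[
a_i=\frac{m_i}{\hat m_i}-1,\qquad b_i=\frac{1+\rho_i}{1+\hat\rho_i}-1,\qquad\text{where }\hat\rho_i=1-\sigma^2\hat m_i.
\]
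Thus $|a_i|+|b_i|\le C|\hat m_i-m_i|$.

Let $Q^*$ be either $T=\sum_i2(1+\rho_i)S_i^2$ or $Z^\top\Omega Z=\sum_i(D_i^2+S_i^2)$. A subscript $A$ or $B$ will restrict a form to those indices. Put
\[
\mu=\frac{\tr Q'}{\tr Q^*},\qquad\mu_A=\frac{\tr Q'_A}{\tr Q^*_A},\qquad\mu_B=\frac{\tr Q'_B}{\tr Q^*_B},\qquad\alpha=\frac{\tr Q^*_A}{\tr Q^*}.
\]
Each of $\mu^2,\mu_A^2,\mu_B^2$ is at most $C|\hat m-m|^2/n$, and
\[
Q'-\mu Q^*=(Q'_A-\mu_AQ^*_A)+(Q'_B-\mu_BQ^*_B)+(\mu_A-\mu_B)\{(1-\alpha)Q_A^*-\alpha Q_B^*\}.
\]
The first form on the right is balanced, and its coefficients depend only on the ranks within $B$. Conditionally on the subsample $B$, Lemma \ref{key} applies to it with the ranks within $A$. The second form is treated symmetrically. The form in braces is balanced and has bounded nonrandom coefficients, so Lemma \ref{key} applies to it in the full sample. We absorb the mean errors into the approximating statistics, and use the Cauchy--Schwarz inequality for the last product. This gives a function $b(R)$, depending on $m$, with
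\begin{equation}\label{approx}
\E|Q'-\mu Q^*-b(R)|\lesssim\sqrt{K_n/\nu}.
\end{equation}

Given $R$, the law of $Z$ has density proportional to $\exp(-z^\top\Omega z/2)$ on an open convex cone, and $\hat\Omega$ and $\mu$ are constants. Take $Q^*=T$. Since $z^\top\hat\Omega z\ge T(z)/4$, the form $z^\top\hat\Omega z-\mu T(z)$ is positive definite if $|\mu|\le1/8$. This inequality fails with probability at most $C\sqrt{K_n/n}$. By Lemma \ref{tilt} and (\ref{approx}), the law $\P_m(\cdot\mid R)$ is at expected distance $\lesssim\sqrt{K_n/\nu}$ from the law on the cone with density proportional to
\[
\exp\{-(z^\top\hat\Omega z-\mu T(z))/2\}.
\]
Conditioning the latter law on $T$ removes $\mu$ and gives $\P_{\hat m}(\cdot\mid R,T)$. This kernel does not involve $m$, and (\ref{cond}) yields the upper bound.

For later use, take also $Q^*=Z^\top\Omega Z$. Then $1+\mu\ge c$, and $(Q'-\mu Q^*)/(1+\mu)$ is the form of the matrix $\hat\Omega/(1+\mu)-\Omega$. A scalar factor in the precision matrix does not affect the law of $Z/|Z|$ on a cone. So Lemma \ref{tilt} gives
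\begin{equation}\label{dir}
\sup_m\E_m\big\|\P_m(Z/|Z|\in\cdot\mid R)-\P_{\hat m}(Z/|Z|\in\cdot\mid R)\big\|\lesssim\sqrt{K_n/\nu}.
\end{equation}

\emph{Lower bound.} Use (\ref{cube}) with $K=\lceil K_n\rceil$ and $\gamma=c_0\sqrt{K/n}$, where $c_0$ is small. Give $\theta$ the uniform prior. Given $\mathcal G$, draw $\theta'$ from the posterior, independently of $(\theta,Z)$.

By (\ref{cond}), conditioning a kernel $\kappa(R,T;\cdot)$ on $\mathcal G$ at most doubles its error. Since $(\theta,\mathcal G)$ and $(\theta',\mathcal G)$ have the same law, the triangle inequality gives
\begin{equation}\label{two}
4\mathfrak d_n\ge\E\|\P_\theta(\cdot\mid\mathcal G)-\P_{\theta'}(\cdot\mid\mathcal G)\|.
\end{equation}

Call $i$ \emph{flat} if one of the bumps in (\ref{cube}), say the $k(i)$-th, equals one at $i/n$. At least $cn$ indices are flat. Let $N$ count the flat indices $i\in\mathcal I$ with $P_i\in H$ and $\theta_{k(i)}\ne\theta'_{k(i)}$.

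Given $(\mathcal G,\theta,\theta')$, the log likelihood ratio $\ell$ of the two laws in (\ref{two}) is a constant plus $\sum_{i\in\mathcal I}(1/m_{\theta,i}-1/m_{\theta',i})W_i^2/\sigma^2$. The summands are independent, and each is bounded by a constant times its standard deviation. Thus, conditionally, $\E\ell^2\ge c\gamma^2N$ and $\E\ell^4\le C(\E\ell^2)^2$. By the Paley--Zygmund inequality, the distance in (\ref{two}) is
\begin{equation}\label{pz}
\tfrac12\E|e^\ell-1|\ge\tfrac14\E\min(1,|\ell|)\ge c\min(1,\gamma\sqrt N).
\end{equation}

To bound $N$ from below, let $\ell_k$ be the log likelihood ratio of $\theta_k=1$ against $\theta_k=-1$ based on all of $Z$. Then $\Var(\theta_k\mid Z)=\cosh^{-2}(\ell_k/2)$, and
\[
\P(\theta_k\ne\theta_k'\mid\mathcal G)=\tfrac12\Var(\theta_k\mid\mathcal G)\ge\tfrac12\E\{\Var(\theta_k\mid Z)\mid\mathcal G\}\ge c\,\P(|\ell_k|\le1\mid\mathcal G).
\]
Given $\theta$, the variable $\ell_k$ is a sum of at most $2n/K$ independent terms whose means and variances are $O(\gamma^2)$. If $P_i\in H$ and $|W_i|\le\sigma$, the $i$-th term is $O(\gamma)$. For small $c_0$, Chebyshev's inequality then gives $|\ell_{k(i)}|\le1$ with probability at least $3/4$, given $\theta$ and such a pair $i$. Together with Lemma \ref{iso}, this shows that $\E N\ge cn\pi_n$.

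On the other hand $N\le\#\{i:P_i\in H\}$, and $n\pi_n\ge c$ by (\ref{model}). So $\E N^2\le C(n\pi_n)^2$, and hence $\P(N\ge cn\pi_n)\ge c$. Now (\ref{two}) and (\ref{pz}) give $\mathfrak d_n\ge c\min(1,\sqrt{K_n\pi_n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
i) Let $\mathcal D_n$ be the experiment of observing $Z/|Z|$. The ranks are a function of this vector, so (\ref{dir}) gives $\Delta(\mathcal R_n,\mathcal D_n)\to0$. We show that $\Delta(\mathcal D_n,\mathcal W_n)\to0$ for $\beta>1/2$, whatever $\epsilon_n$ is in (\ref{model}).

We use the following result of Grama and Nussbaum (1998, display (1.3) and Section 4). Let $f$ range over a H\"older ball of exponent above $1/2$, with values in a fixed compact subset of $(0,\infty)$. Then independent observations $N(0,f(i/n))$, $i\le n$, are asymptotically equivalent to $d\xi=\log f(s)\,ds+\sqrt{2/n}\,dB$.

For $y\in[0,1]$, apply this to the two independent samples $e^{y/2}P_i$ and $e^{y/2}W_i/\sigma$. Subtract known constants, and take the half difference and half sum of the two resulting processes. We find that $e^{y/2}Z$ is asymptotically equivalent to $(\xi_1(s),\xi_2(s)+ys)_{0\le s\le1}$, with parameter $(m,y)$. The equivalence persists when $y$ is made uniform on $[0,1]$, independently of everything else. Call the two mixed experiments $\mathcal A_n$ and $\mathcal B_n$.

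Each of them amounts to observing a pair $(G,y+\Upsilon)$, where $(G,\Upsilon)$ is independent of $y$. In $\mathcal A_n$ we have $G=Z/|Z|$ and $\Upsilon=\log(|Z|^2/2n)$. In $\mathcal B_n$, $G$ is the observation of $\mathcal W_n$ and $\Upsilon=\xi_2(1)$. Suppose that $\Upsilon-\hat\Upsilon(G)\to0$ in probability, uniformly in $m$, for some statistic $\hat\Upsilon$. Then $(G,y+\Upsilon)$ and $(G,y+\hat\Upsilon(G))$ are at distance at most $\E\min(1,|\Upsilon-\hat\Upsilon|)\to0$, and the second pair is equivalent to $G$.

In $\mathcal A_n$ take $\hat\Upsilon=0$. In $\mathcal B_n$ we have $\Upsilon=-\int_0^1\log\cosh f_1+n^{-1/2}B_2(1)$, where $f_1$ is the drift of $\xi_1$. The functions $f_1$ have a common H\"older modulus, so a histogram estimator based on $\xi_1$ is uniformly consistent in $L^1$. As $\log\cosh$ is Lipschitz, substituting this estimator gives a suitable $\hat\Upsilon$. Hence $\mathcal D_n$, $\mathcal A_n$, $\mathcal B_n$ and $\mathcal W_n$ are all asymptotically equivalent.

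ii) Restrict to constant $m$ and use the parameter $\vartheta=\frac12\log\{(1-\rho)/(1+\rho)\}$. The ranks are those of the normal sample $e^{-\vartheta/2}S_i\pm e^{\vartheta/2}D_i$, whose score is $Q=\frac12\sum_i(D_i^2-S_i^2)$, with variance $n$. Since $\nu$ is bounded, Lemma \ref{iso} gives $\E\#\mathcal I\ge cn$. The Fisher information of the ranks is therefore
\[
n-\E\Var(Q\mid R)\le n-\E\Var(Q\mid\mathcal G)\le(1-c_1)n
\]
with $c_1>0$, uniformly in $m\in[1/L,L]$.

The square root of the rank likelihood moves on a unit sphere, with speed equal to half the square root of this information. Let $\vartheta_0$ correspond to $m=1$. The Hellinger affinity of the rank laws at $\vartheta_0$ and $\vartheta_0+u/\sqrt n$ is thus at least $\cos(u\sqrt{1-c_1}/2)$ for small $u>0$. In $\mathcal W_n$ the affinity is $e^{-u^2/8}$, which is strictly smaller for a small fixed $u$. Markov kernels cannot decrease affinity, and affinity is uniformly continuous in total variation. So $\liminf\Delta(\mathcal R_n,\mathcal W_n)>0$.

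The last assertion of the theorem follows by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The upper bound is Lemma \ref{pilot}. For the lower bound we first show that the Fisher information of the ranks, at $(m_i)$ in a direction $h\in\mathbb R^n$, is at most
\begin{equation}\label{fisher}
C\min(1,\nu)|h|^2.
\end{equation}

The law of $X=(X_i)$ does not depend on $m$. The score is $\sum_is_i$, where $s_i$ is the score of $Y_i$ given $X_i$. We have $\E(s_i\mid X)=0$ and $s_i^2\le Ch_i^2(1+X_i^4+D_i^4)$. This gives the bound $C|h|^2$.

Let $\mathcal V_i$ be the set of real numbers which are closer to $X_i$ than to every other $X_j$. Define the events
\[
A_i=\{Y_i\notin\mathcal V_i\},\qquad A_i'=\{Y_j\in\mathcal V_i\text{ for some }j\ne i\}.
\]
The first forces $|X_j-X_i|\le2|X_i-Y_i|$ for some $j\ne i$, and the second forces $|X_j-X_i|\le2|X_j-Y_j|$ for some $j\ne i$. Hence $\E_i1_{A_i}\le C\nu|D_i|$ and $\E_i1_{A_i'}\le C\nu$.

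Let $\mathcal F_1$ reveal $X$, the events $A_i$, and the value of $Y_i$ whenever $A_i$ occurs. Then $A_i'\in\mathcal F_1$. Let $\mathcal F_2$ reveal in addition $Y_i$ whenever $A_i'$ occurs. Every unrevealed $Y_i$ is alone in its interval $\mathcal V_i$, so the ranks are $\mathcal F_2$-measurable. The $Y_i$ are independent given $X$, and also given $\mathcal F_1$. Therefore the information in $\mathcal F_2$ is
\[
\sum_i\E\{\E(s_i\mid\mathcal F_1)\}^2+\sum_i\E\{1_{A_i'}\Var(s_i\mid\mathcal F_1)\}.
\]
The second sum is at most $\sum_i\E(s_i^21_{A_i'})\le C\nu|h|^2$. For the first, we have
\[
\E(s_i\mid\mathcal F_1)=s_i1_{A_i}-1_{A_i^c}\frac{\E(s_i1_{A_i}\mid X)}{\P(A_i^c\mid X)}.
\]
If $\P(A_i\mid X)\le1/2$, its second moment given $X$ is at most $3\E(s_i^21_{A_i}\mid X)$. Otherwise this moment is at most $\E(s_i^2\mid X)\le Ch_i^2(1+X_i^4)\P(A_i\mid X)$. Taking expectations proves (\ref{fisher}).

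Now use (\ref{cube}) with $K=\lceil n_*^{1/(2\beta+1)}\rceil$ and $\gamma=c_0\sqrt{K/n_*}$. Integrating (\ref{fisher}) along a segment shows that the rank laws of two neighbouring $\theta$ are at Hellinger distance at most $Cc_0$. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), for small $c_0$ every randomized rank rule $\hat\theta$ makes at least $cK$ coordinate errors in expectation at some $\theta$.

We extend this to all rules by a Ramsey argument of the kind used by Moran, Snir and Manber (1985). Fix $n$ and a rule $\hat\theta$ based on the observations. Take positive integers $z_1<\dots<z_{2n}$ and a value of $R$. Draw one point uniformly from each interval $[z_k,z_k+1)$, independently. Use the first $n$ points as the $X_i$ and the others as the $Y_i$, arranged so as to have ranks $R$, and record the law of $\hat\theta$. Colour $\{z_1,\dots,z_{2n}\}$ by the list of these laws over all $R$, rounded to a small precision. There are finitely many colours, so Ramsey's theorem gives an infinite set $y_1<y_2<\cdots$ all of whose $2n$-subsets have the same colour.

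Let $F_1$ be uniform on $\bigcup_{k\le M}[y_k,y_k+1)$, and let $F_2$ be uniform on $\bigcup_{M<k\le2M}[y_k,y_k+1)$. As $M\to\infty$, the averages of each copula density over the cells of the $M\times M$ grid converge to it in $L^1$. The probability that two observations share an interval tends to zero. Hence, for these margins and all $\theta$, the law of $\hat\theta$ is as close as we wish to that of one randomized rank rule. So the bound $cK$ holds for all rules, once the supremum over margins is taken.

Finally, given $\hat m$, let $m_{\hat\theta}$ be a nearest member of (\ref{cube}) in $L^2$. Each coordinate error of $\hat\theta$ costs $\hat m$ at least $c\gamma^2/K$ in squared loss. The risk is thus at least $c\gamma^2\ge cn_*^{-2\beta/(2\beta+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
For nonrandom weights $w$, put $\bar w=n^{-1}\sum_iw_im_i$ and
\[
Q_w=\sum_iw_im_iD_i^2-\bar w\sum_i\Big(\frac{1+\rho_i}2S_i^2+\frac{1-\rho_i}2D_i^2\Big).
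\]
This form is balanced, and its second sum equals $\frac12\sum_i(X_i^2+Y_i^2)$. Hence
\[
\hat Q_w=\sum_iw_iM_i-\bar w\sum_{j=1}^nJ^2\Big(\frac j{n+1}\Big).
\]
The last sum is $n+O(n^\eta)$ for every $\eta>0$. Indeed, it is $n+O(\log n)$ without Winsorization, which changes only $n^{o(1)}$ terms of size $O(\log n)$. Since $\nu=n/\sqrt{\log n}$, Lemma \ref{key} gives
\begin{equation}\label{lin}
\Big\|\sum_iw_i(M_i-m_i)-Q_w\Big\|_{L^2}\le C_\eta n^{-1/2+\eta}|w|.
\end{equation}

Let $\bar m_k$ be the average of the $m_i$ over block $k$. By (\ref{lin}), $\E(\tilde m_k-\bar m_k)^2\le Cq/n$. As $q^2/n\to0$, we get $\max_k|\tilde m_k-\bar m_k|\to0$ in probability. Taylor's formula then gives
\[
\hat\Theta=\sum_k\frac{n_k}n\Psi(\bar m_k)+\sum_iw_i(M_i-m_i)+O_p(q/n),
\]
where $w_i=\Psi'(\bar m_k)/n$ on block $k$. A second-order expansion about each $\bar m_k$ shows that the first sum is $\Theta(m)+O(q^{-2\beta}+n^{-\beta})=\Theta(m)+o(n^{-1/2})$. Applying (\ref{lin}) again,
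\[
\sqrt n(\hat\Theta-\Theta(m))=\frac1{\sqrt n}\sum_i\{g(i/n)(D_i^2-1)-\bar g(S_i^2-1)\}+o_p(1).
\]
This converges to $N(0,v)$ by Lyapunov's theorem. For bounded $u$, the functions $m_u$ lie in a class $\mathcal M_\beta$ with a larger $L$, and all bounds above are uniform on that class. So the limit also holds under $m_u$.

For the lower bound, the supremum over margins dominates the risk in the mixed experiment $\mathcal A_n$, which is asymptotically equivalent to $\mathcal W_n$. Along $m_u$, both drifts in $\mathcal W_n$ change by $u(g+\bar g)/\sqrt n+o(n^{-1/2})$, uniformly in $s$. The bridge sees only the centered part of this change. The family is therefore locally asymptotically normal in $u$, with information
\[
\int_0^1(g+\bar g)^2+\int_0^1(g-\bar g)^2=v.
\]
Also $\sqrt n(\Theta(m_u)-\Theta(m))\to2u\int_0^1g(g+\bar g)=uv$. The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) gives the bound $N(0,v^2/v)=N(0,v)$.
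\end{proof}

\end{document}
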